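# ON ESTIMATING AN ENDPOINT WHEN INFINITELY MANY TAIL COEFFICIENTS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

Near its endpoint a density is assumed to be a power $k>1$ of the distance to the endpoint, multiplied by a series in known powers $\ell_j$. The coefficients are unknown but have bounded absolute sum. We show that the endpoint can be estimated uniformly at the root-$n$ rate if and only if $\sum 1/\ell_j<\infty$. When this sum diverges and $\ell_j^3/j\to\infty$, we find the asymptotic minimax risk, including its constant, and show that ignorance of $k$ multiplies it by exactly $k^2$. If in addition the exponents have finite density and satisfy a separation condition, all the unknown coefficients together cost exactly as much as the first $\pi^{-1}\log n$ of them would cost in a parametric model.

**1. Introduction and summary.** Let $X_1,\dots,X_n$ be a random sample from a distribution with upper endpoint $\theta$, and let $Y=\theta-X$ have density $y^kL(y)$ near zero, where $k>1$. Hall (1982) assumed that $L(y)$ is a constant plus $O(y^\ell)$, and maximised a likelihood of the $r$ largest observations. He proved asymptotic efficiency for the given $r$, and found that estimating $k$ multiplies the variance by $k^2$. After his Theorem 2 he remarked that finitely many further terms $d_jy^{\ell_j}$, with known exponents and unknown coefficients, could be fitted as well.

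Each such term removes some bias and adds some variance. For beta, gamma and Weibull laws the expansion of $L$ converges but in general does not terminate. We ask what it costs to be ignorant of *all* its coefficients, and how the cost depends on the exponents.

Fix $0=\ell_0<\ell_1<\cdots\to\infty$, $0<c_0<1$ and $M>0$. Let $\mathcal F_k$ be the class of distributions, with arbitrary endpoint $\theta$, for which $Y\ge0$ has on $[0,1)$ the density

$$f(y)=c(k+1)y^k\sum_{j\ge0}d_jy^{\ell_j},\qquad c\ge c_0,\quad d_0=1,\quad \sum_{j\ge1}|d_j|\le M.\tag{1}$$

The law of $Y$ on $[1,\infty)$ is unrestricted, and the length of the window merely fixes the unit of measurement. We study

$$\mathcal R_n=\inf_{\hat\theta}\sup_{\mathcal F_k}E\min\{(\hat\theta-\theta)^2,1\}.$$

The loss is truncated because the whole sample may fall outside the window.

Most work since Hall's rests on an expansion of finite order; see Hall and Wang (1999), Li, Peng and Xu (2011) and Wang et al. (2019), and for lower bounds on the tail index, Hall and Welsh (1984) and Drees (2001). Two papers are closer to ours. Zhou (2026) used Müntz's distance formula to show that the local cost of finitely many bias terms in tail index inference is a product which grows without bound in their number. Goldenshluger, Tsybakov and Zeevi (2006) found the rate, but not the constant, for locating a jump of an otherwise analytic signal in a white noise convolution model. We know of no earlier determination of the rate or the constant in model (1).

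Section 2 gives the criterion for root-$n$ estimation and expresses the risk through an extremal problem for bounded analytic functions. Section 3 solves that problem for regularly spaced exponents. One consequence is that, for a natural combination of Hall's two examples, the optimal rate depends on the denominator of $k$. Section 4 treats unknown $k$, and Section 5 contains all proofs.

Several tools are borrowed. The extremal problem is of the type studied by Heins (1945) and Osipenko (1986). Duality between estimators and least favourable submodels is in the spirit of Donoho and Liu (1991). Section 3 uses the constrained equilibrium measures of Rakhmanov (1996) and the superposition device of Buyarov and Rakhmanov (1999), although we verify directly what we need.

**2. The case of general exponents, and $k$ known.** Put $\alpha=(k+1)/2$, and let $\mathcal H$ be the set of functions analytic and bounded in modulus by 1 in $\Pi=\{\operatorname{Re}s>-\alpha\}$. Call $H\in\mathcal H$ *$\varepsilon$-admissible* if $|H(\ell_j)|\le\varepsilon$ for all $j\ge0$. Define

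$$\Phi(\varepsilon)=\sup\{|H(-1)|:H\text{ is }\varepsilon\text{-admissible}\},\qquad 
\sigma_n^2=\frac{k-1}{c_0k^2(k+1)\,n\,\Phi^2(n^{-1/2})}.\tag{2}$$

To see why $\Phi$ arises, consider an equation $\sum\psi(t-X_i)=0$ and put $G(s)=\int\psi(y)y^{s+k}dy$. The bias is governed by the values $G(\ell_j)$, the slope by $G(-1)$, and the variance by the square integral of $G$ along the boundary of $\Pi$. Hall's equation corresponds, after rescaling, to $\psi(y)=k/y-(k+1)$ on $(0,1)$, whose transform vanishes only at $s=0$.

THEOREM 1. *For every sequence of exponents, $\liminf\mathcal R_n/\sigma_n^2\ge1$. If $\sum_{j\ge1}1/\ell_j<\infty$ then $\mathcal R_n$ is of exact order $n^{-1}$. Otherwise $n\mathcal R_n\to\infty$.*

THEOREM 2. *Suppose*

$$\sum_{j\ge1}1/\ell_j=\infty\quad\text{and}\quad\ell_j^3/j\to\infty.\tag{3}$$

*Then $\mathcal R_n\sim\sigma_n^2$. There is an estimator attaining this risk for which $(c/c_0)^{1/2}(\hat\theta-\theta)/\sigma_n$ is asymptotically $N(0,1)$, uniformly over $\mathcal F_k$.*

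The function $\Phi$ is slowly varying at zero, and the limiting risk does not involve $M$. We do not know whether the second condition in (3) can be dropped.

The estimator is built from the functions

$$b_\lambda(s)=\frac{\lambda-s}{\lambda+s+k+1},\qquad\lambda\ge0,$$

which belong to $\mathcal H$ and have modulus 1 on the boundary of $\Pi$. By a *product* we mean a finite product of these. Choose a product $B$ with zeros in $[\ell_1,\infty)$, a number $\eta>0$, and a smooth nonzero $\varphi\ge0$ with compact support in $(0,e^{-3\eta}]$. For $i=1,2$ put

$$\tilde\varphi(s)=\int\varphi(y)y^{s+k}dy,\qquad G_i=b_0^iB\tilde\varphi,\qquad 
\psi_i(y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=0}G_i(s)y^{-s-k-1}ds.\tag{4}$$

Let $\tilde\theta$ be the maximum of a pilot sample consisting of $[n^{1/2}]$ of the observations. Let $T_i(t,u)$ be the average of $\psi_i(t-X)(t-X)^u$ over the other observations, terms with $X\ge t$ counting as zero. For a small fixed $\gamma>0$, let $\hat\theta$ minimise $|T_1(t,0)|$ over those $t$ for which $t-\tilde\theta$ is a multiple of $1/n$ of modulus at most $n^{-\gamma}$. The choices of $B$, $\eta$ and $\varphi$ are made in Section 5. Our claims for this estimator are asymptotic only.

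**3. The case of regularly spaced exponents, and $k$ known.** Let $N(t)$ be the number of exponents not exceeding $t$. We assume that for some $p\ge1$,

$$\frac{N(t)}{t^p}\to a<\infty,\qquad N(t+1)-N(t)=O(t^{p-1}),\qquad\liminf_j\frac{\log(\ell_{j+1}-\ell_j)}{\ell_j}\ge0.\tag{5}$$

THEOREM 3. *Suppose $\sum_{j\ge1}1/\ell_j=\infty$ and (5) holds with $p=1$ and $a\ge0$. Put $m=[\pi^{-1}\log n]$. Then*

$$\mathcal R_n\sim\frac{k-1}{c_0(k+1)\,n}\prod_{j=1}^m\Big(\frac{\ell_j+k}{\ell_j+1}\Big)^2.\tag{6}$$

By Müntz's distance formula (Borwein and Erdélyi, 1995), the right side is the Cramér–Rao bound for $\theta$ in the parametric model with unknowns $\theta,c,d_1,\dots,d_m$. Here the bound is evaluated at $c=c_0$, $d_1=\cdots=d_m=0$, with the observations below the window censored. The effective number of terms, $\pi^{-1}\log n$, depends neither on $k$ nor on the exponents.

For $\ell_j=j\ell$, formula (6) becomes

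$$\mathcal R_n\sim\frac{k-1}{c_0(k+1)}\Big\{\frac{\Gamma(1+1/\ell)}{\Gamma(1+k/\ell)}\Big\}^2\,\frac1n\Big(\frac{\log n}{\pi}\Big)^{2(k-1)/\ell}.$$

The case $\ell=1$ is that of an analytic factor $L$. There Hall's estimator, which uses only the first term, has asymptotic variance of larger order than $n^{-4/(k+3)}$. The case $\ell=k+1$ arises from his model $Y=Z^{1/(k+1)}$ when $Z$ has an analytic density.

THEOREM 4. *Suppose (5) holds with $1<p<3$ and $a>0$, and put $I_p=\int_0^{\pi/2}\sin^{p-1}v\,dv$. Then*

$$\log(n\mathcal R_n)\sim\frac{(k-1)p}{\pi(p-1)}\Big(\frac{\pi^2a}{I_p}\Big)^{1/p}(\log n)^{1-1/p}.$$

If $Z^{1/(k+1)}$ is recorded on an unknown analytic scale, the exponents are the numbers $i+j(k+1)$ with integers $i,j\ge0$. Consider model (1) with these exponents.

If $k$ is rational with denominator $q$ in lowest terms, they comprise all but finitely many nonnegative multiples of $1/q$. Theorem 3 gives

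$$n\mathcal R_n\sim\text{const}\cdot(\log n)^{2q(k-1)}.$$

Suppose instead that $k$ is irrational and $\log\operatorname{dist}(jk,\mathbb Z)=o(j)$, as holds for almost every $k$ and every algebraic irrational. Then (5) holds with $p=2$ and $a=1/(2k+2)$, and

$$\log(n\mathcal R_n)\sim(k-1)\{2\log n/(k+1)\}^{1/2}.$$

**4. The case of unknown $k$.** Now let the exponents $\ell_j$ be given, and let $k$ be known only to lie in $\mathcal K=[k_1,k_2]$, where $1<k_1<k_2$.

Put $h=n^{-1/(8k_2+8)}$, and let $n(h)$ count the pilot observations exceeding $\tilde\theta-h$. Let $\kappa$ be $\log_2\{n(2h)/n(h)\}-1$, rounded to the nearest point of a finite $n^{-1}$-net of $\mathcal K$. Form $b_\lambda$, $B$ and (4) with $\kappa$ in place of $k$. Minimise $|T_1(t,u)|+|T_2(t,u)|$ with $t$ as before and $u$ a multiple of $1/n$ of modulus at most $n^{-\gamma}$.

THEOREM 5. *Under (3),*

$$\inf_{\hat\theta}\ \sup_{k\in\mathcal K}\ \sup_{\mathcal F_k}\ \frac{E\min\{(\hat\theta-\theta)^2,1\}}{k^2\sigma_n^2(k)}\to1.$$

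*There is an estimator attaining the limit for which $(c/c_0)^{1/2}(\hat\theta-\theta)/\{k\sigma_n(k)\}$ is uniformly asymptotically $N(0,1)$.*

Hall's factor $k^2$ thus survives infinitely many further nuisance parameters, and it holds against all estimators. The reason is that an unknown $k$ doubles the zero of $G$ at the origin, and $b_0(-1)=1/k$.

**5. Proofs.** Constants $C$ may change from line to line. All estimates are uniform over $\mathcal F_k$ and over $k$ in compact subsets of $(1,\infty)$. Note that $c$ is bounded on $\mathcal F_k$, since the series in (1) exceeds $1/2$ on a fixed interval.

Put $e_w(s)=e^{-w(s+\alpha)}$, which is in $\mathcal H$ for $w\ge0$. For a product $B$ let $S(t)$ be the sum of $1/(\lambda+1)$ over its zeros $\lambda\le t$, and let $S=S(\infty)$. Since $b_\lambda(-1)=(\lambda+1)/(\lambda+k)$,

$$(k-1)S/k\le-\log B(-1)\le(k-1)S.\tag{7}$$

The map $z=(s+1)/(s+k)$ takes $\Pi$ onto the unit disc, $-1$ to $0$, and $[0,\infty)$ onto $[1/k,1)$. Standard facts about Hardy spaces of the disc may be found in Garnett (1981).

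LEMMA 1. *Given $H\in\mathcal H$, $0\le x_1<\cdots<x_q$ and $\delta>0$, there is a product $B$ with zeros in $[x_1,\infty)$ such that $B(-1)\ge|H(-1)|-\delta$ and $|B(x_i)|\le|H(x_i)|+\delta$ for all $i$.*

PROOF. By Carathéodory's theorem, $H$ is a pointwise limit of finite Blaschke products in $z$. Replace each zero $\zeta$ by $\max\{|\zeta|,z(x_1)\}$. This does not decrease $|z-\zeta|/|1-\bar\zeta z|$ at $z=0$, and does not increase it on $[z(x_1),1)$. ∎

LEMMA 2. *Fix $A\ge1$ and $0<\omega<1$, and let $\varepsilon\to0$.*

(a) *$\Phi(\varepsilon)=\varepsilon^{o(1)}$, and $\Phi(\varepsilon)\to0$ if $\sum1/\ell_j=\infty$.*

(b) *If $H\in\mathcal H$, $|H(0)|\le\varepsilon^\omega$ and $|H(\ell_j)|\le A\varepsilon$ for $j\ge1$, then $|H(-1)|\le\{1+o(1)\}\Phi(\varepsilon)$. In particular $\Phi(A\varepsilon)\sim\Phi(\varepsilon)$.*

(c) *If $H$ is $A\varepsilon$-admissible and $|H'(0)|\le\varepsilon^\omega$, then $|H(-1)|\le\{1+o(1)\}\Phi(\varepsilon)/k$.*

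(d) *Showing the dependence on $k$, we have $\Phi_\kappa(\varepsilon)\sim\Phi_k(\varepsilon)$ if $(\kappa-k)\log\varepsilon\to0$.*

PROOF. (a) Fix $J$ and put $w=2|\log\varepsilon|/(\ell_J+\alpha)$. The function $P=e_w\prod_{i<J}b_{\ell_i}$ is $\varepsilon^2$-admissible, and $P(-1)\ge C_J^{-1}\varepsilon^{2(\alpha-1)/(\ell_J+\alpha)}$. As $J$ is arbitrary, the first claim follows. The second follows from Montel's theorem and the Blaschke condition, since $1-z(\ell_j)=(k-1)/(\ell_j+k)$.

(b) Normalising $P/b_{\ell_j}$ and taking $J$ large, we obtain for each fixed $j$ an analytic $Q_j$ with

$$Q_j(\ell_j)=1,\qquad|Q_j(\ell_i)|\le\varepsilon\quad(i\ne j),\qquad\sup_\Pi|Q_j|\le\varepsilon^{-o(1)}.$$

Now fix $w>0$, and choose a new $J\ge1$ with $Ae_w(\ell_J)\le1/2$. Put

$$H_1=e_wH-\sum_{j<J}e_w(\ell_j)H(\ell_j)Q_j.$$

For small $\varepsilon$ we have $|H_1(\ell_i)|\le\varepsilon/2+J\varepsilon^{1+\omega}\le\varepsilon$ for all $i$, and $|H_1-e_wH|\le\varepsilon^{\omega/2}$. Hence

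$$e_w(-1)|H(-1)|\le(1+\varepsilon^{\omega/2})\Phi(\varepsilon)+\varepsilon^{\omega/2}.$$

Apply (a) and let $w\to0$.

(c) By the maximum principle,

$$H^*=\frac{H-H(0)}{(1+|H(0)|)\,b_0}\in\mathcal H.\tag{8}$$

Moreover $|H^*(0)|\le(k+1)\varepsilon^\omega$ and $|H^*(\ell_j)|\le2A\varepsilon/|b_0(\ell_1)|$ for $j\ge1$. Apply (b) to $H^*$ and use $b_0(-1)=1/k$.

(d) Let $k<\kappa$. Restriction to the smaller half-plane gives $\Phi_\kappa\le\Phi_k$. For $w>0$, only finitely many $\ell_j$ have $e_w(\ell_j)>\varepsilon$. So by Lemma 1, $\Phi_k(\varepsilon)$ is approached by admissible functions of the form $e_wB$. Replace $k$ by $\kappa$ in each factor. This reduces the modulus at every $\ell_j$ and, by concavity of the logarithm, multiplies minus the logarithm of the value at $-1$ by at most $(\kappa-1)/(k-1)$. Thus $\Phi_\kappa\ge\Phi_k^{(\kappa-1)/(k-1)}$, and (a) completes the proof. ∎

PROOF OF THEOREM 1. We prove two lemmas, each in a form which also covers unknown $k$.

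LEMMA 3. *For any exponents, $\liminf\mathcal R_n/\sigma_n^2\ge1$. For the minimax risk over the union of the classes $\mathcal F_{k'}$ with $|k'-k|\le n^{-1/4}$, the same holds with $k^2\sigma_n^2$ in place of $\sigma_n^2$.*

PROOF. Fix a small $\eta>0$ and a large $A$, and put $\varepsilon=An^{-1/2}$. Norms and inner products are those of $L^2((0,e^\eta),y^kdy)$. Define a seminorm by

$$[g]=\inf\Big\{\|g+h+\beta\log y\|+\varepsilon\sum|h_j|e^{\eta\ell_j/2}+\varepsilon^{1/4}|\beta|\Big\}.$$

The infimum is over finite sums $h=\sum h_jy^{\ell_j}$ and real $\beta$, with $\beta=0$ when $k$ is known. By the Hahn–Banach theorem there is a $g$ with

$$\|g\|\le1,\qquad\langle g,y^{-1}\rangle=[y^{-1}],\qquad|\langle g,y^{\ell_j}\rangle|\le\varepsilon e^{\eta\ell_j/2}.$$

When $k$ is unknown we also have $|\langle g,\log y\rangle|\le\varepsilon^{1/4}$. By the Paley–Wiener theorem,

$$H(s)=(k-1)^{-1/2}(s+k)e_\eta(s)\langle g,y^s\rangle$$

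lies, as a function of $z$, in the unit ball of the Hardy space $H^2$. It satisfies $|H(\ell_j)|\le C\varepsilon$, and $|H'(0)|\le C\varepsilon^{1/4}$ when $k$ is unknown.

Let $\Omega$ be the outer function with boundary modulus $(|H|^2+\eta^2)^{1/2}$. Then $|\Omega|\ge\eta$, $H/\Omega\in\mathcal H$, $|\Omega(-1)|\le(1+\eta^2)^{1/2}$, and $\Omega'(0)$ is bounded. Apply Lemma 2(b) or (c) to $H/\Omega$. For large $n$ it gives $[y^{-1}]<\Delta$, where

$$\Delta=(1+\eta)e^{\eta(\alpha-1)}(k-1)^{-1/2}\Phi(n^{-1/2})$$

when $k$ is known, and $\Delta$ is this quantity divided by $k$ otherwise. Hence there are $h$ and $\beta$ such that, with $\rho=y^{-1}+h+\beta\log y$,

$$\|\rho\|\le\Delta,\qquad\sum|h_j|e^{\eta\ell_j/2}\le\Delta/\varepsilon,\qquad|\beta|\le\Delta\varepsilon^{-1/4}.\tag{9}$$

For $|t|\le t_n=A^{1/2}/(\Delta n^{1/2})$, give $X$ the density

$$D_t\,y^{k(1+\beta t)}\{1+kth(y)\},\qquad y=t-x,\quad-e^{\eta/8}<x<t.$$

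Choose $D_t$ so that this part has the fixed mass $c_0e^{\eta(k+1)}<1$, and put the remaining mass at $-2$. By (9), $|t|\sum|h_j|e^{\eta\ell_j/2}\le A^{-1/2}$ and $|\beta t|\le n^{-3/8+o(1)}$. So for large $A$ and $n$ these laws belong to the stated class and have endpoint $t$. Also $D_t\le c_0(k+1)e^{\eta(k+1)}$.

The density is continuously differentiable in $t$, because $k>1$. Before centring by the contribution of $D_t$, its score is

$$k\Big\{\frac{\rho+th'+kth/y+k\beta th\log y}{1+kth}+\frac{\beta t}y\Big\}.\tag{10}$$

We estimate the terms on $0<y<e^{\eta/4}$, which contains the relevant range. By (9), $|\beta|+\|h\|\le Cn^{1/8}$, so $\|th\|\le n^{-3/8+o(1)}$. The function $th$ and its first two derivatives with respect to $\log y$ are bounded. A backward difference quotient in $\log y$ with step $n^{-3/16}$ therefore gives $\|tyh'\|\le n^{-3/16+o(1)}$.

For a bounded function $g$, Hölder's inequality gives $\|g\log y\|\le C\|g\|^{1/2}$ and $\|g/y\|\le C\|g\|^\omega$ for some $\omega>0$. The latter holds because $1/y$ has a finite moment of some order above 2. Thus every term in (10) other than the one involving $\rho$ has norm bounded by a negative power of $n$, and this is $o(\Delta)$ by Lemma 2(a).

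The weight $y^{k\beta t}$ is $1+o(1)$ for $y>n^{-q}$. The region $y<n^{-q}$ is negligible for large fixed $q$, since (10) is $O(n/y)$. Centring can only reduce the second moment, so the Fisher information satisfies

$$\mathcal I(t)\le c_0(k+1)k^2e^{\eta(k+1)}\Delta^2\{1+CA^{-1/2}+o(1)\}.$$

Any estimator may be projected onto $[-t_n,t_n]$, after which the truncation of the loss is irrelevant. The van Trees inequality with a cosine-squared prior (Gill and Levit, 1995) bounds its maximum risk below by $\{n\sup\mathcal I+\pi^2/t_n^2\}^{-1}$. Let $n\to\infty$, then $A\to\infty$, then $\eta\to0$. ∎

We turn to the estimators, setting $\kappa=k$ when $k$ is known. Take $h$ as in Section 4, with $k_2=k$ in the known case. Then $P(\theta-\tilde\theta>h^2)\le\exp(-n^{1/4}/C)$. Apply Chernoff's bound to the numbers of pilot values of $Y$ below $h$, $h+h^2$, $2h$ and $2h+h^2$. It shows that, for a sufficiently small $\gamma<1/4$,

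$$|\tilde\theta-\theta|\le n^{-\gamma}/2,\qquad|\kappa-k|\le n^{-\gamma}/2$$

with probability $1-O(n^{-2})$. We condition on a pilot sample with these properties. Put $u_0=\kappa-k$, $D=c(k+1)$ and

$$a_i=\sum_jd_j(k+\ell_j)G_i(\ell_j-1),\qquad g_i=\sum_jd_jG_i'(\ell_j).$$

Let $\mathbf T=(T_1,T_2)'$ and let $\mathbf J$ have rows $D(-a_i,g_i)$. When $k$ is known, let $\mathbf T=T_1$ and $\mathbf J=-Da_1$.

LEMMA 4. *Fix $\eta$ and $\varphi$. Suppose that $B(-1)=n^{o(1)}$, that $\|\mathbf J^{-1}\|\le n^{o(1)}$, and that*

$$|B(\ell_j)|e^{-\eta\ell_j}\le\varepsilon\quad(j\ge1),\tag{11}$$

*where $\varepsilon=o(n^{-1/2})$. Then, with probability $1-O(n^{-2})$, $\hat\theta-\theta$ is within $o(n^{-1/2})$ of the first component of $-\mathbf J^{-1}\mathbf T(\theta,u_0)$.*

*The summands of $T_i(\theta,u_0)$ have mean $O(\varepsilon)$, bounded variance, and absolute moments of each order at most $n^{o(1)}$. If $B\to0$ pointwise in $\Pi$, their variance is $D\int\varphi^2y^kdy+o(1)$.*

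PROOF. For $\operatorname{Re}s\ge-\kappa-1$ and each $q$, integration by parts gives

$$|\tilde\varphi(s)|\le C_qe^{-3\eta\operatorname{Re}s}(1+|\operatorname{Im}s|)^{-q}.$$

Moving the contour in (4) to the right shows that $\psi_i(y)=0$ for $y>e^{-3\eta}$. On the line $\operatorname{Re}s=-\kappa-1+\omega$, where $0<\omega\le1$, we have $|b_\lambda|\le(\lambda+\kappa+1)/(\lambda+\omega)$. By (7), $S=o(\log n)$. Moving the contour to this line therefore gives, for each $\omega>0$,

$$|\psi_i(y)|+y|\psi_i'(y)|\le n^{o(1)}y^{-\omega}.\tag{12}$$

This yields the moment bounds. Mellin inversion gives $\int\psi_iy^{s+\kappa}dy=G_i(s)$, so the mean is $D\sum d_jG_i(\ell_j)=O(\varepsilon)$.

The second moment is $D\int\psi_i^2y^{\kappa+u_0}\{1+O(y^{\ell_1})\}dy$, and by (12) the factor $y^{u_0}$ changes it by $o(1)$. By Plancherel's theorem, $\int\psi_i^2y^\kappa dy=\int\varphi^2y^\kappa dy$. Likewise $\int\psi_i^2y^{\kappa+\ell_1}dy$ is $(2\pi)^{-1}$ times the square integral of $G_i$ along $\operatorname{Re}s=(\ell_1-\kappa-1)/2$. If $B\to0$ this tends to zero by dominated convergence. The claims about the summands are proved.

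Write $x=(\delta,v)=(t-\theta,u-u_0)$, so that $|x|\le3n^{-\gamma}$ on the grid. Extend $f$ by zero to the negative axis. Then $f'$ is Hölder continuous on $(-\infty,e^{-2\eta})$ with exponent $\beta=\min(1,k-1)$, and

$$ET_i(t,u)=\int\psi_i(y)y^uf(y-\delta)\,dy
=D\sum_jd_j\{G_i(\ell_j+v)-\delta(k+\ell_j)G_i(\ell_j-1+v)\}+O(n^{o(1)}|\delta|^{1+\beta}).$$

By Cauchy's estimates, $G_i$ and its first two derivatives are $O(e^{-2\eta s})$ at the points concerned. Hence

$$E\mathbf T(t,u)=E\mathbf T(\theta,u_0)+\mathbf Jx+O(n^{o(1)}|x|^{1+\beta}).\tag{13}$$

Let $W$ be a summand of $T_i(t,u)-T_i(\theta,u_0)$. By (12), all its absolute moments are at most $n^{o(1)}$, and $|W|\le n^{-\gamma/4+o(1)}$ when $Y\ge n^{-\gamma/2}$. The complementary event has probability $O(n^{-\gamma})$, so $EW^2\le n^{-\gamma/2+o(1)}$. Rosenthal's (1970) inequality bounds the $q$th absolute moment of the centred average, for $q\ge4$, by

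$$C_q\{(n^{-1}EW^2)^{q/2}+n^{1-q}E|W|^q\}\le n^{-q(1/2+\gamma/4)+o(1)}.$$

The grid has $O(n^2)$ points. Taking $q$ large and using (13), we find that with probability $1-O(n^{-2})$, simultaneously on the grid,

$$\mathbf T(t,u)=\mathbf J(x-x^*)+O(n^{o(1)}|x|^{1+\beta}+n^{-1/2-\gamma/5}),\qquad x^*=-\mathbf J^{-1}\mathbf T(\theta,u_0).$$

The same moment argument gives $|x^*|\le n^{-1/2+\omega}$ with this probability, for any fixed $\omega>0$. Take $\omega$ small. At the grid point nearest to $x^*$ we then have $|\mathbf T|\le n^{-1/2-\omega'}$ for some $\omega'>0$. So the minimiser $\hat x$ satisfies

$$|\hat x-x^*|\le n^{o(1)}\big(n^{-1/2-\min(\omega',\gamma/5)}+|\hat x|^{1+\beta}\big).$$

Since $|\hat x|\le3n^{-\gamma}$, this first gives $|\hat x|\le2|x^*|+n^{-1/2}$, and then $|\hat x-x^*|=o(n^{-1/2})$. ∎

The lower bounds in Theorem 1 follow from Lemma 3, Lemma 2(a) and $\Phi\le1$. Suppose now that $\sum1/\ell_j<\infty$. Let $B$ have as zeros the exponents in $[\ell_1,\log n]$, and take $\eta\ge1$. Then (11) holds with $\varepsilon=1/n$, and $B(-1)$ is bounded away from zero. Also

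$$a_1\ge\tilde\varphi(-1)\Big\{B(-1)-M\sup_{j\ge1}(k+\ell_j)e^{-3\eta\ell_j}\Big\},$$

which is bounded away from zero if $\eta$ is large. Lemma 4 gives $\mathcal R_n=O(n^{-1})$. ∎

PROOF OF THEOREM 2. We need a nearly extremal product for which the leading term of (1) determines $a_i$ and $g_i$.

LEMMA 5. *Assume (3) and fix $\eta>0$. As $\varepsilon\to0$ there are products $B$, with zeros in $[\ell_1,\infty)$, which satisfy (11), tend to zero pointwise in $\Pi$, and obey*

$$\{1+o(1)\}k\Phi(\varepsilon)\le B(-1)\le ke^{\eta(\alpha-1)}\Phi(\varepsilon).\tag{14}$$

*Moreover, for $s_0\in\{-1,0\}$ and each $\delta>0$,*

$$\sup\{|B(s)|e^{-\eta\operatorname{Re}s}:\operatorname{Re}s\ge s_0+\delta,\ |\operatorname{Im}s|\le1\}=o(B(s_0)).\tag{15}$$

PROOF. Let $\Psi$ be the supremum of $|H(-1)|$ over those $H\in\mathcal H$ which satisfy (11). Only finitely many of these constraints are restrictive. So Lemma 1 provides a product $B$, with zeros in $[\ell_1,\infty)$, satisfying (11) and $B(-1)\ge(1-\varepsilon)\Psi$.

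If $H$ is $\tfrac12|b_0(\ell_1)|\varepsilon$-admissible, the function (8) satisfies (11). With Lemma 2 this gives the lower bound in (14). The upper bound holds because $b_0e_\eta B$ is $\varepsilon$-admissible. By (7), $S\to\infty$. Writing $\lambda'=\lambda+\alpha$ and $\sigma=\operatorname{Re}s+\alpha$, we have

$$-\log|b_\lambda(s)|\ge\tfrac12(1-|b_\lambda(s)|^2)=\frac{2\lambda'\sigma}{|\lambda'+s+\alpha|^2},\tag{16}$$

so $B\to0$ pointwise.

Next we show that $B$ has few small zeros. For $t\ge1$ write $B=B_1B_2$, where $B_1$ contains the zeros not exceeding $t$. If $A$ is large and $\ell\ge At$, then, summing over the zeros of $B_1$,

$$-\log|B_1(\ell)|\le\frac{4\sum\lambda'}{\ell+\alpha}\le\frac{Ct^2S(t)}{\ell+\alpha}\le w(\ell+\alpha),\qquad w=CS(t)/A^2.$$

Thus $e_wB_2\prod_{\ell_1\le\ell_j\le At}b_{\ell_j}$ also satisfies (11), and its value at $-1$ is at most $\Psi\le2B(-1)$. Fix $A$ so large that $w(\alpha-1)\le(k-1)S(t)/(2k)$. By (7),

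$$S(t)\le C+C\sum_{\ell_j\le At}(\ell_j+1)^{-1}.$$

Condition (3) gives $N(t)=o(t^3)$. Hence for each $\zeta>0$, uniformly in $\varepsilon$ and $t$,

$$S(t)\le C_\zeta+\zeta t^2.\tag{17}$$

Now put $\sigma_0=s_0+\alpha$, and let $s$ be as in (15). If $\lambda'\ge A\sigma^{1/2}$, with a new sufficiently large $A$, then (16) gives

$$-\log|b_\lambda(s)|\ge\frac2{\lambda'}\Big\{\sigma^{-1/2}+\frac{1+1/\sigma}A\Big\}^{-2}\ge\frac{2\sigma_0+3\delta/2}{\lambda'},$$

while

$$-\log b_\lambda(s_0)=2\operatorname{artanh}(\sigma_0/\lambda')\le\frac{2\sigma_0+\delta/2}{\lambda'}.$$

For the other zeros use $|b_\lambda(s)|\le1$ and $-\log b_\lambda(s_0)\le C/(\lambda+1)$. Summing and applying (17),

$$\log|B(s)/B(s_0)|\le CS(A\sigma^{1/2})-\delta S/C\le C+\eta\operatorname{Re}s-\delta S/C.$$

Since $S\to\infty$, this proves (15). ∎

By Lemma 2(b) we may choose $\varepsilon=o(n^{-1/2})$ with $\Phi(\varepsilon)\sim\Phi(n^{-1/2})$. Take $B$ from Lemma 5. For small $\eta$ choose $\varphi\le1/y$, with equality on $[\eta,e^{-4\eta}]$, so that

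$$\int\varphi^2y^kdy\Big/\tilde\varphi(-1)^2\to k-1\qquad(\eta\to0).\tag{18}$$

By (15) with $s_0=-1$, the terms with $j\ge1$ in $a_i$ sum to $o(B(-1))$. Hence

$$a_i\sim k\kappa^{-i}B(-1)\tilde\varphi(-1).\tag{19}$$

Lemma 4 applies, and approximates $\hat\theta-\theta$ by $T_1(\theta,0)/(Da_1)$. This variable has negligible bias and variance asymptotic to

$$\frac{\int\varphi^2y^kdy}{nD\,B(-1)^2\tilde\varphi(-1)^2}.\tag{20}$$

By the Berry–Esseen theorem it is uniformly asymptotically normal. By (14) and (18), the ratio of (20) to $\sigma_n^2c_0/c$ is ultimately as close to 1 as we please if $\eta$ is small. Letting $\eta\to0$ sufficiently slowly with $n$, and using Lemma 3, proves the theorem. ∎

PROOF OF THEOREMS 3 AND 4. Condition (3) holds in both theorems, so it suffices to evaluate $\Phi(\varepsilon)$ at $\varepsilon=e^{-T}$, $T=\tfrac12\log n$. Put $x_j=\ell_j+\alpha$ and $V(x,y)=\log|(x+y)/(x-y)|$. Then $-\log|b_{\ell_i}(\ell_j)|=V(x_i,x_j)$.

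We first control close pairs. If $A$ is large and $V(x_i,x_j)>A$, then $|x_i-x_j|\le3e^{-A}x_j$ and $V(x_i,x_j)\le\log(3x_j/|x_i-x_j|)$. By (5), each unit interval in this range contains $O(x_j^{p-1})$ points, and each point $x_i\ne x_j$ within distance 1 of $x_j$ contributes $o(x_j)$. Summing over unit intervals gives, as $j\to\infty$,

$$\sum_{i\ne j}\{V(x_i,x_j)-A\}_+\le\{CAe^{-A}+o(1)\}x_j^p.\tag{21}$$

Suppose $a>0$. Put $\tau=\pi^2a/(2I_p)$ and

$$q(\xi)=I_p^{-1}\int_0^{\arcsin\min(1,1/\xi)}\sin^{p-1}v\,dv,\qquad\mu(\xi)=ap\,\xi^{p-1}q(\xi).$$

The substitution $\rho=\xi\sin v$ shows that

$$\mu(\xi)=\frac{2\tau}{\pi^2}\int_0^{\min(\xi,1)}\frac{p\rho^{p-1}\,d\rho}{(\xi^2-\rho^2)^{1/2}}.\tag{22}$$

We use the identity

$$\int_0^{\pi/2}\log\Big|\frac{1+x\sin v}{1-x\sin v}\Big|\frac{dv}{\sin v}=\pi\arcsin\min(x,1),\qquad x>0.$$

For $x<1$ it follows by differentiation. For $x\ge1$ it follows by analytic continuation through the upper half-plane, on taking real parts. Setting $\zeta=\rho/\sin v$ and using (22), we obtain

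$$\int_0^\infty V(\xi,\zeta)\mu(\zeta)\,d\zeta=\frac{2\tau}\pi\int_0^1\arcsin\min(\xi/\rho,1)\,p\rho^{p-1}d\rho\le\tau,\tag{23}$$

with equality for $\xi\ge1$.

Given a scale $R$ and a cutoff $L_1>1$, retain an index $j$ with $x_j\le L_1R$ whenever the integer part of $\sum_{i\le j}q(x_i/R)$ increases at $j$. In particular, all $j$ with $x_j\le R$ are retained. Let $B$ have the retained exponents as its zeros, and put $B_j=B/b_{\ell_j}$.

As $R\to\infty$, the measure with mass $R^{-p}$ at each retained $x_j/R$ has distribution function converging uniformly to that of $\mu$ restricted to $(0,L_1]$. The function $\min\{V(\xi,\cdot),A\}$ has total variation at most $2A$, so its integrals converge uniformly in $\xi>0$.

Fix a small $\delta>0$ and a large $L_0$. For all sufficiently large fixed $L_1$, and then all large $R$, we claim that

$$|B(\ell_j)|\le e^{-(\tau-\delta)R^p}\quad(x_j\le L_0R),\qquad|B_j(\ell_j)|\ge e^{-(\tau+\delta)R^p}\quad(j\text{ retained}).\tag{24}$$

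The first inequality is trivial for $x_j\le R$. For the other $j$ it holds because $\int_0^{L_1}\min(V,A)\mu$ increases to $\tau$ as $A,L_1\to\infty$, uniformly for $1\le\xi\le L_0$, by (23) and Dini's theorem. The second follows from (23) and (21) on taking $A$ large. We also have

$$-\log B(-1)=\sum_{x_j\le R}\log\frac{\ell_j+k}{\ell_j+1}+(k-1)R^{p-1}\Big\{\int_1^{L_1}\frac{\mu(\xi)}\xi\,d\xi+o(1)\Big\}.\tag{25}$$

These products bound $\Phi$ on both sides. First take $R^p=T/(\tau-\delta)$ and $w=T/(L_0R)$. By (24), $e_wB$ is $\varepsilon$-admissible, so

$$\Phi(\varepsilon)\ge B(-1)\exp(-CR^{p-1}/L_0).\tag{26}$$

Next take $R^p=T/(\tau+2\delta)$, and let $H$ be $\varepsilon$-admissible. By (24) the interpolant $H_0=\sum H(\ell_j)B_j/B_j(\ell_j)$, summed over retained $j$, is bounded by $\varepsilon^\omega$ for some $\omega>0$. Since $H-H_0$ is divisible by $B$,

$$\Phi(\varepsilon)\le(1+\varepsilon^\omega)B(-1)+\varepsilon^\omega.\tag{27}$$

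The additive term is negligible by Lemma 2(a). Substitute (25) into (26) and (27), and let $\delta\to0$ and $L_0,L_1\to\infty$. Write $R_0=(T/\tau)^{1/p}$.

If $p>1$, the sum in (25) is asymptotic to $(k-1)R^{p-1}\int_0^1\mu(\xi)\xi^{-1}d\xi$. By (22), $\int_0^\infty\mu(\xi)\xi^{-1}d\xi=\tau p/\{\pi(p-1)\}$. Therefore

$$-\log\Phi(\varepsilon)\sim\frac{(k-1)\tau p}{\pi(p-1)}R_0^{p-1},$$

which gives Theorem 4.

If $p=1$, then $\tau=\pi a$ and

$$\int_1^\infty\frac{\mu(\xi)}\xi\,d\xi=\frac{2a}\pi\int_0^1\frac{\arcsin y}y\,dy=a\log2.$$

The second term of (25) thus has the same limit as the sum of $\log\{(\ell_j+k)/(\ell_j+1)\}$ over $R_0<x_j\le2R_0$. Since $N(2R_0)\sim2T/\pi\sim m$, we conclude that

$$\Phi(n^{-1/2})\sim\prod_{j=0}^m\frac{\ell_j+1}{\ell_j+k}.\tag{28}$$

The factor with $j=0$ is $1/k$, and (6) follows.

Finally let $p=1$ and $a=0$. Let $B$ have as zeros all exponents with $x_j\le L_1T$. There are $o(T)$ of them, so (21) gives $|B_j(\ell_j)|\ge e^{-o(T)}$, and (27) holds. Also $e_{1/L_1}B$ is $\varepsilon$-admissible. Since $\sum_{T<x_j\le L_1T}1/x_j\to0$ and $L_1$ is arbitrary, $\Phi(\varepsilon)\sim\prod_{x_j\le T}(\ell_j+1)/(\ell_j+k)$. For any large $A$ we ultimately have $x_j\ge Aj$, whence

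$$\limsup\sum_{j\le m}1/\max(T,x_j)\le C(1+\log A)/A.$$

As $N(T)\le m$ for large $n$, (28) again follows. ∎

PROOF OF THEOREM 5. The lower bound is Lemma 3 at an interior point of $\mathcal K$, combined with Lemma 2(d).

For the upper bound choose $\varepsilon$, $B$ and $\varphi$ as in the proof of Theorem 2, with $\kappa$ in place of $k$. By (15) with $s_0=0$ and Cauchy's estimate, the terms with $j\ge1$ in $g_i$ sum to $o(B(0))$. Since $G_1$ has a simple zero at the origin and $G_2$ a double zero,

$$g_1\sim-B(0)\tilde\varphi(0)/(\kappa+1),\qquad g_2=o(g_1).$$

Also $-\log B(0)\le CS=o(\log n)$. Together with (19) this gives $\|\mathbf J^{-1}\|\le n^{o(1)}$. By Lemma 4, $\hat\theta-\theta$ is approximated by

$$\frac{T_2(\theta,u_0)-(g_2/g_1)T_1(\theta,u_0)}{D\{a_2-(g_2/g_1)a_1\}}.$$

The terms containing $g_2/g_1$ are negligible. The two estimating functions have the same asymptotic variance, and $a_2\sim a_1/k$ by (19). The variance is therefore asymptotic to $k^2$ times (20). By Lemma 2(d), $\Phi_\kappa$ may be replaced by $\Phi_k$ in (14), and the proof ends as for Theorem 2. ∎
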